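# Robust PATL Model Checking with One Bit of Private Randomized Memory per Agent Is Π¹₃-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A specification of a stochastic multi-agent system is robust if it holds under every admissible perturbation of the transition probabilities. We ask which sets of perturbations a bounded-memory coalition can tolerate. We consider agents whose memory is updated at random and is hidden from an opponent who sees and remembers all states.

With one uncertain probability, one bit of memory per agent, and one reachability formula with a strict threshold, the tolerated values form exactly the Σ¹₂ subsets of [0,1]. We deduce that robust model checking of Probabilistic Alternating-time Temporal Logic with such strategies is Π¹₃-complete for every fixed bound of at least two memory states. This holds for ε-perturbations, for one parameter, and for arbitrarily many parameters. We also obtain a finite system that is robust if and only if every real is constructible. The characterization survives when actions are public, for sufficiently large memory bounds. For non-strict thresholds, we prove undecidability.

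## 1 Introduction

Probabilistic Alternating-time Temporal Logic (PATL) [8] describes what coalitions can enforce in a stochastic multi-agent system (MAS). Its model checking is undecidable under imperfect information and perfect recall, and the usual remedy is to bound the memory of the coalition.

Berthon, Katoen, Mittelmann and Murano [3] combine this remedy with uncertain transition probabilities. Their strategies are automata with $b$ modes, in which the initial mode, the actions and the updates may all be random. They call a formula robust if it holds for every admissible valuation of the uncertain probabilities.

Behind this yes-or-no question lies a set, namely the valuations under which the formula holds. We call it the *tolerance set*, and we ask: **which sets are tolerance sets?** For parametric Markov decision processes (MDPs) they are semialgebraic, so with one parameter they are finite unions of intervals. One expects the same here, since a strategy with $b$ modes is described by finitely many reals.

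The expectation fails when random modes are private. A formula can then hold exactly when the bias of a coin is rational, or exactly when it belongs to Gödel's constructible universe. Three quantifiers are involved: over valuations, over the coalition's strategies, and over the opponent's strategies. We show that each has the full strength of a quantifier over sets of integers.

| | Pure or behavioral memory (Prop. 4.2) | Private randomized memory, fixed $b\ge2$ |
|---|---|---|
| Tolerance sets (one parameter, one operator) | semialgebraic | exactly the $\Sigma^1_2$ sets (Thm. 6.2) |
| No perturbation (one operator) | decidable | $\Sigma^1_2$-complete (Thm. 7.1) |
| Fixed number $\ge 1$ of parameters | decidable | $\Pi^1_3$-complete (Thm. 7.1) |
| Unbounded number of parameters | decidable | $\Pi^1_3$-complete (Thm. 7.1) |
| $\varepsilon$-perturbations (nested formulas) | decidable | $\Pi^1_3$-complete (Thm. 7.2) |

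*Table 1: Overview. Opponents see all states and have unbounded memory. The left column follows the method of [3]. The right column is new, and its lower bounds use a strict threshold.*

**Contribution.** We characterize tolerance sets and determine the exact degree of robust model checking in all three perturbation models of [3]. The main difficulty is that the coalition's strategy is existentially quantified, so the system must make one-bit agents take part in a computation that they would prefer to disrupt. We also show that the characterization does not depend on hidden actions (Theorem 7.4), and that undecidability does not depend on strict thresholds (Proposition 7.3).

Theorem 7.9 of [3] states a $\Sigma_3^{\mathbb R}$ upper bound, hence decidability, for randomized bounded-memory strategies. Its proof treats the system as an MDP once the coalition's strategies are fixed. That step needs the opponents to know the current modes. Our results show that it cannot be repaired when the modes are private.

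## 2 Related work

*Bounded and private memory.* Decidability results for PATL with memoryless coalitions appear in [2]. Bose et al. [4] give approximation algorithms when the opponents' memory is bounded too. Randomized finite-memory strategies are classified in [10, 19], and public memory is studied in [14]. Cristau, David and Horn [10] already point out that the value of a *given* strategy with random modes cannot be computed. This does not settle model checking, where the coalition may choose another strategy.

*Uncertain probabilities.* Reachability in parametric MDPs is decided within the theory of the reals [17], and robust concurrent games are treated in [15]. The value-1 problem for probabilistic automata with unspecified probabilities is undecidable [12]. We know of no earlier characterization of parameter sets in these models beyond the semialgebraic case.

*High undecidability.* The closest result is due to Chadha, Sistla and Viswanathan [7]: universality of finite probabilistic monitors with strict cut-points is $\Pi^1_1$-complete. It corresponds to our innermost quantifier. Like that result, ours exploits the difference between approaching a threshold and attaining it. Synthesis of history-dependent strategies for PCTL objectives is also highly undecidable [5]. Finkel [13] found properties of counter automata on infinite words that depend on the model of set theory.

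*Techniques.* We borrow equality tests by squared differences from the theory of probabilistic automata [23], the quadratic scoring rule [6], and the one-time pad [24]. Real coin biases serve as sources of non-computable information in, for example, [11].

## 3 Preliminaries

**Stochastic systems.** A *system* $\mathcal G$ has finitely many agents, states and actions. Each state is labeled with atomic propositions, and gives each agent an observation and a non-empty set of legal actions. States with the same observation offer that agent the same actions. From state $s$, a legal joint action $a$ leads to a state drawn from $\delta(s,a)$. A *history* is a finite sequence of states.

**General strategies.** As in [3], a *$b$-bounded strategy* is a scheduler $(Q,\mathit{act},\Delta,\mathit{start})$ with at most $b$ modes. We execute it as in [10], from which [3] takes its randomization. If $o_0,o_1,\dots$ are the agent's observations, then:

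- the mode $q_0$ is drawn from $\mathit{start}(o_0)$;
- the action at step $t$ is drawn from $\mathit{act}(q_t,o_t)$;
- the mode $q_{t+1}$ is drawn from $\Delta(q_t,o_t)$.

The probabilities are arbitrary reals, and all draws use independent randomness. The strategy is *behavioral* if $\mathit{start}$ and $\Delta$ are deterministic. This includes pure strategies and the case $b=1$.

An agent outside the coalition uses any function from histories to distributions over legal actions. It thus sees the states, but neither the modes nor the actions.

**PATL.** Formulas are built from atomic propositions, Boolean connectives and operators $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$. Here $C$ is a coalition, $d$ is rational, $\bowtie\in\{<,\le,\ge,>\}$, and $\psi$ is $\mathbf X\varphi$, $\varphi\mathbf U\varphi'$ or $\varphi\mathbf R\varphi'$. The abbreviations $\mathbf F$ and $\mathbf G$ are as usual.

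We have $\mathcal G,s\models_b\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ if $C$ has a profile $\sigma$ of $b$-bounded strategies such that $\Pr_s^{\sigma,\tau}(\psi)\bowtie d$ for *each* profile $\tau$ of the other agents. A *one-operator formula* is such an operator applied to Boolean combinations of atoms. Throughout, $b$ is finite.

**Analytical hierarchy.** All classes are lightface [22]. A condition on integers and reals is $\Sigma^1_n$ if it consists of $n$ alternating quantifiers over reals, starting with $\exists$, followed by an arithmetical condition. The complements are $\Pi^1_n$. Completeness refers to computable many-one reductions.

We use two standard facts. First, real quantifiers may be restricted to $[0,1]$. Second, write $\bar\alpha=\sum_{n\ge1}\alpha_n2^{-n}$ for $\alpha\in\{0,1\}^\omega$. By Kleene's normal form, each $\Sigma^1_1$ set $B\subseteq[0,1]^2$ has a decidable predicate $R$ on prefixes such that

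$$(\bar\alpha,\bar\beta)\in B\iff\exists z\in\mathbb N^\omega\ \forall n\ge1:\ R(\alpha|n,\beta|n,z|n).\tag{1}$$

## 4 Robustness

In a *parametric system*, the transition probabilities are polynomials with rational coefficients in finitely many parameters, which are subject to polynomial constraints. A valuation $x$ is *admissible* if it meets the constraints and yields a system $\mathcal G[x]$.

An *$\varepsilon$-perturbation* of a system changes each transition probability, including the zero ones, by at most $\varepsilon$. This is the parametric case with one parameter per transition.

**Definition 4.1.** The *tolerance set* $\mathrm{Tol}_b(\mathcal G,s,\varphi)$ consists of the admissible $x$ with $\mathcal G[x],s\models_b\varphi$. *Robust model checking* [3] asks whether it contains every admissible valuation.

We first record where the MDP argument of [3] applies.

**Proposition 4.2.** *If coalitions are restricted to behavioral $b$-bounded strategies, then tolerance sets are effectively semialgebraic, and robust model checking is decidable.*

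For general strategies, counting quantifiers gives a far weaker bound, which will turn out to be tight.

**Proposition 4.3.** *The tolerance set of a one-operator formula is $\Sigma^1_2$. That of any formula is a Boolean combination of $\Sigma^1_2$ sets. These descriptions are computable from the input, and robust model checking is in $\Pi^1_3$.*

Both proofs are in Appendix A.1.

## 5 Referees

The opponent will try to prove that a pair of reals lies in a $\Sigma^1_1$ set. Its proof is an infinite word. A finite probabilistic automaton scores the word, using only four random bits whose biases represent the pair.

**Definition 5.1.** A *referee* consists of a finite alphabet $\Lambda$, disjoint finite sets $H$ of states and $V$ of verdicts, an initial distribution on $H$, transitions $P:H\times\Lambda\to\mathrm{Dist}(H\cup V)$, and payoffs $f:V\times\{0,1\}^4\to[0,1]$. All numbers are rational. A run stops when it reaches a verdict.

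For $w\in\Lambda^\omega$ and $p\in[0,1]^4$, the *score* is

$$J(w,p)=\sum_{v\in V}\Pr(\text{the run on }w\text{ stops in }v)\cdot\mathbb E f(v,\xi),$$

where $\xi_1,\dots,\xi_4$ are independent bits with means $p_1,\dots,p_4$. A run that never stops pays nothing.

The words will describe runs of counter programs. A *generator* is a finite directed graph with an initial vertex. Its edges are labeled $\mathsf{skip}$, $\mathsf{inc}_j$, $\mathsf{dec}_j$, $\mathsf{zero}_j$, or $\mathsf{out}(i,i')$ with $i,i'\in\{0,1\}$. The counters range over $\mathbb Z$ and start at $0$.

An infinite path from the initial vertex is *valid* if counter $j$ is $0$ at every $\mathsf{zero}_j$ edge and infinitely many $\mathsf{out}$ edges occur. A valid path outputs a pair $(\alpha,\beta)$ of infinite bit sequences.

**Lemma 5.2.** *For each $\Sigma^1_1$ set $B\subseteq[0,1]^2$ there is a generator whose valid paths output exactly the pairs $(\alpha,\beta)$ with $(\bar\alpha,\bar\beta)\in B$.*

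The proof is routine and is given in Appendix A.2.

**Lemma 5.3.** *For each $\Sigma^1_1$ set $B\subseteq[0,1]^2$ there is a referee with the following properties, for all $x,y\in[0,1]$.*

*(a) If $(x,y)\in B$, then some word $w$ satisfies, for all $p$,*
$$J(w,p)=\tfrac12-\tfrac1{16}\big[(x-p_1)(x-p_2)+(y-p_3)(y-p_4)\big].$$

*(b) If $(x,y)\notin B$, then $J(w,(x,x,y,y))<\frac12$ for every word $w$.*

*Proof.* Let $\Lambda$ be the edge set of the generator from Lemma 5.2. With probability $\frac12$, the referee runs the digit test below. Otherwise it chooses uniformly among the path test and one counter test per counter. Each test has finitely many states.

*Path test.* The referee follows the graph. If a letter does not leave the current vertex, it stops with payoff $0$. After any other letter, it stops with probability $\frac12$, with payoff $\frac12$. The expected payoff is at most $\frac12$, with equality exactly when $w$ is a path from the initial vertex.

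*Test of counter $j$.* Let $d_t\in\{-1,0,1\}$ be the effect of the $t$-th letter on counter $j$, and let $c_t=d_1+\dots+d_t$. The referee has two registers $Z,Z'$, initially empty. At letter $t$, each register tosses its own fair coin. On tails, nothing changes. On heads, an empty register receives $d_t$ and a non-empty register receives $0$.

Count an empty register as $0$. After $t$ letters, a register is $d_i$ if its only head was toss $i$, and is $0$ if it had no head or several. Its mean is therefore $2^{-t}c_t$, and $\mathbb E[ZZ']=4^{-t}c_t^2$.

After each letter, the referee stops with probability $\frac12$. The payoff is $(1-ZZ')/2$ if that letter is labeled $\mathsf{zero}_j$, and $\frac12$ otherwise. The expected payoff is

$$\tfrac12-\tfrac12\sum_{t:\ w_t\text{ labeled }\mathsf{zero}_j}8^{-t}c_t^2 .$$

This is at most $\frac12$, with equality exactly when counter $j$ is $0$ at every $\mathsf{zero}_j$ letter.

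*Digit test.* The referee again has two empty registers. At each letter labeled $\mathsf{out}(i,i')$, each empty register independently stores $(i,i')$ with probability $\frac12$. Once they hold pairs $(D,E)$ and $(D',E')$, the referee stops with payoff

$$\tfrac12-\tfrac18\big[(D-\xi_1)(D'-\xi_2)+(E-\xi_3)(E'-\xi_4)\big]\in[\tfrac14,\tfrac34].$$

Suppose that $w$ has infinitely many outputs, forming $(\alpha,\beta)$. Each register stores the $n$-th output with probability $2^{-n}$. By independence, the expected payoff is

$$\tfrac12-\tfrac18\big[(\bar\alpha-p_1)(\bar\alpha-p_2)+(\bar\beta-p_3)(\bar\beta-p_4)\big].\tag{2}$$

Suppose instead that $w$ has finitely many outputs, and pad them with $(0,0)$ to obtain $(\alpha,\beta)$. With positive probability, a register stays empty on $w$. On that event the test pays $0$, whereas on the padded outputs it would pay at least $\frac14$. So the expected payoff is strictly smaller than (2).

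For (a), take a valid path that outputs binary expansions of $x$ and $y$.

For (b), let $p=(x,x,y,y)$. The bracket in (2) is then a sum of two squares, so every test has expected payoff at most $\frac12$. If all tests attain $\frac12$, then $w$ is a valid path with $(\bar\alpha,\bar\beta)=(x,y)$. This gives $(x,y)\in B$. ∎

## 6 Tolerance Sets of PATL

A referee works only if the author of the word cannot see its state, and our opponent sees every state of the system. We therefore store the referee's state in encrypted form, and let the coalition hold the keys.

**Agents.** Fix a referee. A *secret* is a pair in $H\times\{0,1\}^4$, encoded as a vector in $\{0,1\}^k$. The coalition $C$ consists of four *samplers* and two teams $T_0,T_1$ of $k$ *key agents* each. There is one opponent, who observes the state.

**States.** The *active* states are $\mathit{init}$, $\mathit{main}(\gamma,i)$ and $\mathit{audit}(\gamma,i)$, for $\gamma\in\{0,1\}^k$ and $i\in\{0,1\}$. In these states each member of $C$ plays a bit and observes only $i$, which is $0$ at $\mathit{init}$. We write $\kappa$ for the vector played by $T_i$, and $\kappa'$ for the vector played by $T_{1-i}$.

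The other states are $\mathit{coin}_{+1}$, $\mathit{coin}_{-1}$, and the sinks $\mathit{fail}$ and $\mathit{safe}$. There, every agent has a single action and the coalition observes "end". A proposition $\mathit{fail}$ marks the sink of that name.

**Transitions.** At $\mathit{init}$, the samplers play $\xi\in\{0,1\}^4$ and the opponent plays a sign $\zeta\in\{+1,-1\}$. Each of five branches is then taken with probability $\frac15$:

1. Draw an initial state $q$ of the referee and go to $\mathit{main}((q,\xi)\oplus\kappa,1)$.
2. Go to $\mathit{audit}(\kappa,1)$.
3. Go to $\mathit{coin}_\zeta$.
4. Go to $\mathit{fail}$ if $(\zeta,\xi_1)$ is $(+1,0)$ or $(-1,1)$, and to $\mathit{safe}$ otherwise.
5. Go to $\mathit{fail}$.

At $\mathit{main}(\gamma,i)$, the opponent plays a letter $\ell$. The system decodes $\gamma\oplus\kappa'$ as a secret $(q,\xi)$, reading unused codes as some fixed secret, and draws from $P(q,\ell)$.

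- If the result is a state $q'$, it goes to $\mathit{main}((q',\xi)\oplus\kappa,1-i)$.
- If the result is a verdict $v$, it goes to $\mathit{fail}$ with probability $f(v,\xi)$, and otherwise to $\mathit{safe}$.

At $\mathit{audit}(\gamma,i)$, the system goes to $\mathit{fail}$ if $\kappa'\ne\gamma$, and otherwise to $\mathit{audit}(\kappa,1-i)$.

The states $\mathit{coin}_{+1}$ and $\mathit{coin}_{-1}$ lead to $\mathit{fail}$ with probability $x$ and $1-x$ respectively, and otherwise to $\mathit{safe}$. The parameter $x\in[0,1]$ occurs nowhere else.

For a coalition profile $\sigma$ and an opponent strategy $\tau$, let $M(\sigma,\tau)$ and $W(\sigma)$ be the probabilities of reaching $\mathit{fail}$ given branch 1 and branch 2, respectively. Let $p(\sigma)\in[0,1]^4$ list the means of the samplers' first actions.

**Lemma 6.1.**

*(a) For every $b$-bounded profile $\sigma$, if $\tau$ plays a fixed word $w$ in branch 1, then $M(\sigma,\tau)+W(\sigma)\ge J(w,p(\sigma))$.*

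*(b) For every $p$ there is a $2$-bounded profile $\sigma$ with $p(\sigma)=p$ and $W(\sigma)=0$ such that, for every $\tau$, we have $M(\sigma,\tau)=\int J(w,p)\,d\nu(w)$ for some probability measure $\nu$ on $\Lambda^\omega$.*

*Proof.* As long as the play is active, the coalition observes $0101\cdots$, whatever the branch and whatever the opponent does. We may therefore draw each member's whole action sequence in advance. Different members give independent sequences.

(a) Call the keys *consistent* if, for every $t$, team $T_{t\bmod2}$ plays the same vector at steps $t$ and $t+1$. Branch 2 avoids $\mathit{fail}$ exactly on this event, so its probability is $1-W$. The event is independent of $\xi$. On it, every decoding in branch 1 undoes the previous encoding, so that branch runs the referee on $w$. Hence $M\ge(1-W)J\ge J-W$.

(b) Sampler $j$ plays $1$ with probability $p_j$. An agent of $T_i$ starts with a uniform bit as its mode and always plays its mode. It keeps the mode on observation $i$ and redraws it uniformly on observation $1-i$. The keys are consistent, so $W=0$.

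In branch 1, the key introduced at step $t$ is uniform. It is independent of all earlier keys, of the history, and of the secret that it masks. Its only later use is to remove that mask. So the joint law of secrets, ciphertexts and letters is unchanged if we run the referee directly and show the opponent fresh uniform vectors in place of the ciphertexts.

Draw these vectors in advance, together with the letters that $\tau$ chooses on seeing them. This gives a random word that is independent of $\xi$ and of the referee's coins. Its law is $\nu$. ∎

**Theorem 6.2.** *Let $\varphi^*=\langle\!\langle C\rangle\!\rangle^{<1/2}\,\mathbf F\,\mathit{fail}$. From a $\Sigma^1_2$ definition of a set $A\subseteq[0,1]$, one can compute a system $\mathcal G_A$ with one parameter $x\in[0,1]$ such that*
$$\mathrm{Tol}_b(\mathcal G_A,\mathit{init},\varphi^*)=A\quad\text{for every }b\ge2 .$$
*Hence, for each $b\ge2$, a subset of $[0,1]$ is the tolerance set of a one-operator formula if and only if it is $\Sigma^1_2$.*

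*Proof.* Write $A=\{x:\exists y\in[0,1]\ (x,y)\notin B\}$ with $B\in\Sigma^1_1$. Let $\mathcal G_A$ be the system above for the referee of Lemma 5.3. All steps of the construction are effective.

Let $p=p(\sigma)$. For a fixed sign $\zeta$, the conditional probabilities of reaching $\mathit{fail}$ in branches 3 and 4 add up to $1+\zeta(x-p_1)$. Therefore

$$\Pr{}^{\sigma,\tau}(\mathbf F\,\mathit{fail})=\tfrac12+\tfrac15\Big(M+W+\mathbb E[\zeta]\,(x-p_1)-\tfrac12\Big).\tag{3}$$

Suppose $x\in A$, and choose $y$ with $(x,y)\notin B$. The coalition uses Lemma 6.1(b) with $p=(x,x,y,y)$. Then $W=0$ and $p_1=x$. By Lemma 5.3(b), $M$ is the integral of a function that is everywhere below $\frac12$, so $M<\frac12$. Thus (3) is below $\frac12$ for every $\tau$.

Suppose $x\notin A$, and let $\sigma$ be any $b$-bounded profile. Then $(x,p_3)\in B$. Lemma 5.3(a) with $y=p_3$ gives a word $w$ with

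$$J(w,p)=\tfrac12-\tfrac1{16}(x-p_1)(x-p_2)\ge\tfrac12-|x-p_1| .$$

The opponent plays a sign with $\zeta(x-p_1)=|x-p_1|$, and then plays $w$. By Lemma 6.1(a), (3) is at least $\frac12$.

The converse part of the last statement is Proposition 4.3. ∎

**Example 6.3.** Take $A=\mathbb Q\cap[0,1]$. Then $\varphi^*$ holds in every instance of $\mathcal G_A$ with rational probabilities, and fails for almost every valuation. Yet no play uses more than one uncertain transition.

## 7 Robust Model Checking of PATL

We begin with parametric systems.

**Theorem 7.1.** *Fix $b\ge2$.*

*(a) Model checking one-operator formulas on systems with rational probabilities is $\Sigma^1_2$-complete.*

*(b) Robust model checking is $\Pi^1_3$-complete. Hardness holds for $\varphi^*$ and one fixed system with one parameter, where the only input is a rational interval constraining the parameter.*

*Proof.* The upper bounds are Proposition 4.3.

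For (a), let $K\subseteq\mathbb N$ be $\Sigma^1_2$-complete and let $A=\{2^{-e}:e\in K\}$. Then $e\in K$ if and only if $\varphi^*$ holds in $\mathcal G_A[2^{-e}]$.

For (b), write a $\Pi^1_3$-complete set as $K=\{e:\forall t\in[0,1]\ (e,t)\in U\}$ with $U\in\Sigma^1_2$. Put

$$A=\{\tfrac12+4^{-e-1}(1+t):(e,t)\in U\},\qquad I_e=[\tfrac12+4^{-e-1},\ \tfrac12+2\cdot4^{-e-1}].$$

The set $A$ is $\Sigma^1_2$, and the intervals $I_e\subseteq[0,1]$ are pairwise disjoint. So $e\in K$ if and only if $I_e\subseteq A$. By Theorem 6.2, this says that $\varphi^*$ is robust in $\mathcal G_A$ under the constraint $x\in I_e$. ∎

An $\varepsilon$-perturbation has no shared parameters, and it can damage the encryption. We handle both issues with a formula stating that only the two coins have changed, and that they have changed together. This needs an extra device, because PATL cannot name joint actions and the states must not reveal them.

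**Theorem 7.2.** *There are a fixed system and a fixed rational $\varepsilon>0$ such that, for each $b\ge2$, it is $\Pi^1_3$-complete to decide whether a given PATL formula holds at the initial state of every $\varepsilon$-perturbation.*

The proof is in Appendix A.3.

These bounds use the fact that a strict threshold is compared with each opponent strategy separately. Decidability is not restored by non-strict thresholds or by approximation, even without perturbations. In the next statement, the number of agents is part of the input.

**Proposition 7.3.** *Fix $b\ge2$. Model checking $\langle\!\langle C\rangle\!\rangle^{\le1/4}\,\mathbf F\,\mathit{fail}$ is undecidable. Moreover, no algorithm approximates $\inf_\sigma\sup_\tau\Pr^{\sigma,\tau}(\mathbf F\,\mathit{fail})$, over $b$-bounded $\sigma$, within $\frac15$.*

*Proof.* The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities. No algorithm separates automata of value at most $\frac1{20}$ from those of value at least $\frac{19}{20}$ [9, 18].

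Turn such an automaton into a referee by adding a letter that stops the run, with payoff $1$ in accepting states and $0$ elsewhere. Then $\sup_wJ(w,p)$ is the value. Build the system of Section 6 with only branches 1 and 2, each of probability $\frac12$. By Lemma 6.1, the infimum is attained and equals half the value. It is thus at most $\frac1{40}$ or at least $\frac{19}{40}$, and both claims follow. ∎

Finally, we consider *public actions*: the opponent's strategy may also depend on all earlier joint actions. This amounts to recording the last joint action in the state, outside the coalition's observations. One-time pads are then useless, but private modes still suffice.

**Theorem 7.4.** *For every $\Sigma^1_2$ set $A\subseteq[0,1]$ there is $b_0$ with the following property. For each $b\ge b_0$ there is a one-parameter system with public actions, six coalition members and one opponent, in which $\varphi^*$ has tolerance set $A$ under memory bound $b$. Hence Theorem 7.1 holds with public actions for every sufficiently large fixed $b$.*

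The proof is in Appendix A.4.

## 8 Discussion

By Proposition 4.3, an unperturbed instance with rational probabilities is a Boolean combination of $\Sigma^1_2$ sentences. By Shoenfield's absoluteness theorem [16], forcing cannot change its truth value. One uncertain probability removes this guarantee.

**Corollary 8.1.** *Let $b\ge2$, and assume that ZFC is consistent.*

*(a) There is a one-parameter system in which $\varphi^*$ is robust if and only if every real is constructible. Its robustness is independent of ZFC.*

*(b) There is a one-parameter system for which ZFC does not decide whether the tolerance set of $\varphi^*$ is Lebesgue measurable.*

*Proof.* For each $\Sigma^1_2$ definition, Theorem 6.2 is proved in ZFC.

(a) The constructible reals have a $\Sigma^1_2$ definition [16, Ch. 25]. Every real is constructible in $L$, and this fails after adding a Cohen real.

(b) There is a $\Sigma^1_2$ definition that yields a non-measurable subset of $[0,1]$ if $V=L$ [16, Ch. 25]. Under Martin's axiom and the negation of the continuum hypothesis, every $\Sigma^1_2$ set is measurable [20]. ∎

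Part (b) concerns a natural relaxation of robustness, which asks for the probability that a uniformly drawn perturbation is tolerated. With private randomized memory, ZFC does not prove that this probability exists.

Our systems are artificial, but they identify an assumption that a verification tool needs. Bounding the coalition's memory is not enough. By Proposition 4.2, it is enough to require in addition that the memory is initialized and updated deterministically.

## 9 Conclusion

With one bit of private randomized memory per agent, one-operator PATL formulas define exactly the $\Sigma^1_2$ sets of values of a parameter in $[0,1]$. Robust model checking of PATL is then $\Pi^1_3$-complete in all three perturbation models.

The coalitions in Theorems 7.1 and 7.2 have a fixed size, which we have not minimized. We have also not determined the exact degree for non-strict thresholds, nor treated strategies in which only the initial mode is random.

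## A Appendix

### A.1 Proofs of Propositions 4.2 and 4.3

There are finitely many ways to assign a set of states to each subformula of $\varphi$. The formula holds at $s$ if and only if some assignment respects the semantics of every subformula and puts $s$ in the set of $\varphi$. So each tolerance set is a computable Boolean combination of conditions about one operator with fixed sets of states as operands.

*Proposition 4.2.* There are finitely many deterministic choices of $\mathit{start}$ and $\Delta$. For each of them, the modes are a function of the history. The opponents therefore control a finite MDP on states and modes, whose probabilities are polynomials in the valuation and the entries of $\mathit{act}$.

The least and greatest probabilities of a path formula are attained by deterministic memoryless strategies of this MDP [1, §10.6], which the opponents can implement. The quantifier over $\tau$ thus becomes a finite conjunction. Each remaining probability is first-order definable over the reals: it is a polynomial, a coordinate of the least non-negative solution of a linear system, or one minus such a coordinate. Tarski's quantifier elimination finishes the proof. ∎

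*Proposition 4.3.* A $b$-bounded profile $\sigma$ is a finite tuple of reals, and $\tau$ is a sequence of reals. Being a strategy and being admissible are arithmetical conditions.

Finite-horizon probabilities are computable polynomials in the valuation and finitely many of these reals. The probability of $\mathbf X$ is such a polynomial, that of $\mathbf U$ is a supremum of them, and that of $\mathbf R$ is one minus such a supremum. So comparison with $d$ is arithmetical, and the prefix $\exists\sigma\forall\tau$ gives a $\Sigma^1_2$ condition.

Boolean combinations of $\Sigma^1_2$ conditions are uniformly $\Pi^1_3$, and this class is closed under universal real quantifiers. ∎

### A.2 Proof of Lemma 5.2

Take $R$ as in (1), and consider a nondeterministic program that works in rounds $n=1,2,\dots$. In round $n$ it guesses bits $\alpha_n,\beta_n$, and guesses $z_n$ with an incrementing loop. It blocks unless $R(\alpha|n,\beta|n,z|n)$ holds. Otherwise it executes $\mathsf{out}(\alpha_n,\beta_n)$. By (1), its executions with infinitely many outputs produce exactly the required pairs.

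By [21], the deterministic parts can be implemented with counters over $\mathbb N$, increments, and instructions "if counter $j$ is zero, jump; otherwise decrement it". We represent a guess by two $\mathsf{skip}$ edges. We represent a conditional by a $\mathsf{zero}_j$ edge and a $\mathsf{dec}_j$ edge.

To exclude negative values, add a counter $u$ and follow each of these $\mathsf{dec}_j$ edges by

$$(\mathsf{dec}_j\ \mathsf{inc}_u)^*\ \mathsf{zero}_j\ (\mathsf{dec}_u\ \mathsf{inc}_j)^*\ \mathsf{zero}_u .$$

Entered with $u=0$, this gadget can be crossed without violating a $\mathsf{zero}$ edge exactly when counter $j$ is non-negative. Crossing it restores both counters. A path that stays in one of its loops forever has finitely many outputs, so it is not valid. ∎

### A.3 Proof of Theorem 7.2

Membership follows from Proposition 4.3. For hardness, take $K$, $A$, $I_e$ and $\mathcal G=\mathcal G_A$ from the proof of Theorem 7.1(b). Let $\mathit{Jt}$ be the set of joint actions of $\mathcal G$.

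**Tagging the transitions.** A *tag* is a pair $(r,u)$ with $r:\mathit{Jt}\to\{0,1\}$ and $u\in\{0,1\}$. We define a system $\mathcal G'$ whose states are $\mathit{init}$, the two coins, the two sinks, a new state $\mathit{root}$, and all pairs $(t,\theta)$ of a state $t\ne\mathit{init}$ of $\mathcal G$ and a tag $\theta$. Each state has its own proposition.

The coalition gains an agent $g$, who has the same observations as the other members. These observations ignore tags, and are "end" at $\mathit{root}$. The active states are $\mathit{init}$ and the tagged copies of active states of $\mathcal G$.

- In an active state, the old agents play $d\in\mathit{Jt}$ and $g$ plays a bit $m$. The system draws a successor $t$ as in $\mathcal G$, draws $r$ uniformly, and goes to $(t,(r,r(d)\oplus m))$.
- All other states have a single joint action. A tagged coin or sink goes to its untagged copy, and the untagged ones behave as in $\mathcal G$.
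- The initial state $\mathit{root}$ goes to $\mathit{init}$, $\mathit{coin}_{+1}$ and $\mathit{coin}_{-1}$ with probability $\frac13$ each.

Let $\varphi'$ be $\varphi^*$ for the enlarged coalition. Then $\mathcal G'[x],\mathit{init}\models_b\varphi'$ if and only if $x\in A$.

Indeed, if $x\in A$, let $g$ play independent uniform bits, and let the others play as before. The tags are then uniform and independent, and can be drawn in advance. For each tag sequence, the opponent's strategy induces one in $\mathcal G[x]$, which reaches $\mathit{fail}$ with probability below $\frac12$. Averaging preserves the strict inequality. If $x\notin A$, the opponent ignores the tags, which are all that $g$ can influence.

The nominal system is $\mathcal G'[\frac12]$, with transition function $\delta$ and $n$ states. Let $\varepsilon=1/(10n)$. An $\varepsilon$-perturbation changes the one-step probability of any set of states by at most $\frac1{10}$.

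**Formulas for active states.** Let $s$ be active, let $a=(d,m)$ be legal at $s$, and let $S_a$ be the support of $\delta(s,a)$. Define

$$\mathit{pin}_s=\bigwedge_a\ \bigwedge_T\ \langle\!\langle \mathrm{Ag}\rangle\!\rangle^{\ge\delta(s,a)(T)}\,\mathbf X\,T ,$$

where $\mathrm{Ag}$ is the set of all agents, and $T$ ranges over $S_a$ and the sets $S_a\setminus\{t\}$ with $t\in S_a$. We claim that $\mathit{pin}_s$ holds at $s$ in a perturbation exactly when all transitions from $s$ are nominal.

Every state in $S_a$ has a tag $(r,u)$ with $u=r(d)\oplus m$. Under another joint action $(d',m')$, this equation has nominal probability $\frac12$ if $d'\ne d$, and $0$ if $d'=d$. After perturbation, such an action gives $T$ probability at most $\frac35$.

Each point of $S_a$ has nominal probability at most $2^{-|\mathit{Jt}|}\le\frac14$, so $\delta(s,a)(T)\ge\frac34$. A randomized choice meets a one-step threshold only if some joint action does. Hence the conjunct for $(a,T)$ holds exactly when $a$ itself gives $T$ at least its nominal probability.

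These conjuncts say that $a$ puts all its mass on $S_a$ and gives no point more than its nominal probability. This proves the claim.

**Formulas for the other states.** For a non-active state $s$ other than the two untagged coins, with unique joint action $a$, let $\mathit{pin}_s=\bigwedge_t\langle\!\langle\emptyset\rangle\!\rangle^{\ge\delta(s,a)(t)}\mathbf X\,t$. For the two coins, let $\mathit{pin}_s=\langle\!\langle\emptyset\rangle\!\rangle^{\ge1}\mathbf X(\mathit{fail}\vee\mathit{safe})$.

We add two more requirements, each expressed by a pair of $\langle\!\langle\emptyset\rangle\!\rangle$ operators:

- to $\mathit{pin}_{\mathit{coin}_{+1}}$, that the probability of $\mathbf X\,\mathit{fail}$ lies in $I_e$;
- to $\mathit{pin}_{\mathit{root}}$, that the probability of $(\mathit{root}\vee\mathit{coin}_{+1}\vee\mathit{coin}_{-1})\,\mathbf U\,\mathit{fail}$ equals $\frac13$.

Given the other conjuncts, the second requirement says that the two coins' probabilities of $\mathit{fail}$ sum to $1$.

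**The reduction.** Let

$$\Phi_e=\Big(\langle\!\langle\emptyset\rangle\!\rangle^{\ge1}\,\mathbf G\bigwedge_s(s\to\mathit{pin}_s)\Big)\to\langle\!\langle\emptyset\rangle\!\rangle^{>0}\,\mathbf X(\mathit{init}\wedge\varphi').$$

Uniformly random actions give every finite path positive probability. So the premise holds at $\mathit{root}$ exactly when every reachable state $s$ satisfies $\mathit{pin}_s$. This happens exactly when the reachable part of the perturbation equals that of $\mathcal G'[x]$ for some $x\in I_e$. In that case the conclusion holds exactly when $x\in A$.

For all large $e$ we have $I_e\subseteq[\frac12,\frac12+\varepsilon]$, so each $\mathcal G'[x]$ with $x\in I_e$ is an $\varepsilon$-perturbation. For these $e$, the formula $\Phi_e$ is robust if and only if $I_e\subseteq A$, that is, if and only if $e\in K$. The finitely many remaining $e$ are mapped to $\top$ or $\bot$ by a fixed table. ∎

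### A.4 Proof of Theorem 7.4

Take $B$ and the referee from the proof of Theorem 6.2. Let $b\ge b_0=|H|+|V|$. The coalition consists of four samplers, a *keeper* and a *thrower*. At step $0$, the opponent chooses either the main game or one of finitely many bets.

At step $0$ and throughout these two kinds of phase, each sampler plays a bit and receives a constant observation. At step $0$ the keeper observes a start symbol and must play $\mathsf{wait}$. At later steps of these phases, it observes only a letter of $\Lambda$ and plays an element of $V\cup\{\mathsf{wait}\}$.

The *honest keeper* has modes $H\cup V$. It starts with the referee's initial distribution, keeps its mode on the start symbol, and updates it by $P$ on each letter. Verdict modes are absorbing. It plays its mode if this is a verdict, and $\mathsf{wait}$ otherwise.

**Main game.** At each step, starting with step $0$, the opponent chooses the next letter shown to the keeper. When the keeper first plays a verdict $v$, let $\xi$ be the samplers' actions at that step. The system goes to $\mathit{fail}$ with probability $f(v,\xi)$, and otherwise to $\mathit{safe}$.

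**Bets.** A bet fixes a sign $\zeta$, a word $u\in\Lambda^{2b}$, and one quantity $Z\in[-1,1]$ from the list below. The system shows $u$ to the keeper at steps $1,\dots,2b$ and records the coalition's actions. It then draws a bit $X$ with mean $x$. The possible quantities are:

1. for an action sequence $u'$ of length $2b$, the indicator that the keeper plays $u'$ at steps $1,\dots,2b$, minus the probability that the honest keeper does so on $u$;
2. for a sampler and a step $t\le b$, its action at step $t$ minus its action at step $0$;
3. $X$ minus the action of sampler 1 at step $0$.

With probability $(1+\zeta Z)/2$, the system then enters a *snowball state*. Otherwise it goes to $\mathit{safe}$.

**Snowball state.** This is the classical hide-or-run game. The opponent hides or runs, and the thrower, who observes this state, holds or throws. The pair (hide, hold) repeats the state, (run, throw) leads to $\mathit{safe}$, and the other two pairs lead to $\mathit{fail}$.

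Wherever no choice has been described for an agent, it has a single action and an observation indicating this.

**Case $x\in A$.** Choose $y$ with $(x,y)\notin B$. The keeper is honest. The samplers play fresh independent bits with means $p=(x,x,y,y)$. The thrower uses the two-mode strategy of [10, §4.1]: an initial fair coin decides whether it never throws, or throws with probability $\frac12$ at each opportunity.

Until the main game ends, the opponent sees only $\mathsf{wait}$ and past sampler bits. These bits are independent of the referee's coins and of the bits used for the payoff. The probability of $\mathit{fail}$ is therefore an average of scores $J(w,p)$, and is below $\frac12$ by Lemma 5.3(b).

Every bet has $\mathbb EZ=0$, so it reaches the snowball state with probability $\frac12$, independently of the thrower's mode. From there, $\mathit{fail}$ has probability below $1$. To see this, consider the histories in which (hide, hold) is repeated. If the opponent never runs on them, it does not reach $\mathit{fail}$ against the mode that never throws. Otherwise, take the first step at which it may run. With positive probability, it runs at that step and the first throw happens at the same step.

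So each of the opponent's initial options leads to $\mathit{fail}$ with probability below $\frac12$, and $\varphi^*$ holds.

**Case $x\notin A$.** Fix any $b$-bounded profile.

Suppose that some bet has $\mathbb EZ\ne0$. The opponent takes it with the sign of $\mathbb EZ$. In the snowball state, it runs independently with probability $\eta>0$ at each step. That state is left almost surely, and the probability of running at the first throw is at most $\eta$. So $\mathit{fail}$ has probability at least $(1-\eta)(1+|\mathbb EZ|)/2$, which is at least $\frac12$ for small $\eta$.

Now suppose that all bets have $\mathbb EZ=0$. The probability that the keeper answers given letters with given actions is computed by a weighted automaton with at most $b$ states. Its matrix for letter $\ell$ and action $a$ has entries $\mathit{act}(q,\ell)(a)\cdot\Delta(q,\ell)(q')$. The same holds for the honest keeper.

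By the bets of type 1, the two automata agree on all words of length $2b$. Summing over final actions shows that they agree on all shorter words. Two weighted automata with at most $b$ states each that agree on all words of length below $2b$ agree everywhere [23, 25]. So the keeper's actions have the honest law on every word.

A sampler's mean at step $t$ has the form $m_t=\pi\Delta^t\mathbf a$, for a matrix $\Delta$ of dimension at most $b$. By the Cayley–Hamilton theorem, the differences $m_{t+1}-m_t$ satisfy a monic linear recurrence of order at most $b$. By the bets of type 2, the first $b$ differences vanish, so all of them do. The samplers thus have constant means $p_1,\dots,p_4$. The bets of type 3 give $p_1=x$.

Since $x\notin A$, we have $(x,p_3)\in B$. The opponent enters the main game and plays the word $w$ of Lemma 5.3(a) for this pair. The verdict and its time are independent of the samplers, who are also independent of one another. So $\mathit{fail}$ has probability $J(w,p)=\frac12$, and $\varphi^*$ does not hold.

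This proves the first claim. The reductions in Theorem 7.1 use only the tolerance set, so they apply unchanged. ∎
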